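\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{{\mathbf{t}}}
\newcommand{\mbi}{\mathbf{i}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\cond}{\operatorname{cond}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Oscillatory travelling waves without transmission delays\\ in linear predictive coding hierarchies\\ with random layer-dependent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillatory travelling waves have been proposed as a signature of predictive coding, and hierarchical models explain them by transmission delays. The mathematical theory of these waves assumes that all layers share the same symmetric, commuting connection matrices. Here we study the linear, continuous-time model without delays when each layer has its own dense matrices. The width $d\geq2$ is fixed, and feedforward and feedback weights are either tied or unrelated. The layers are drawn independently from a rapidly decaying density (compactly supported for unrelated weights) that is bounded below near scaled orthogonal weights. Under an explicit stability condition, we prove that the asymptotic gain per layer is never largest at zero frequency. For almost every input and read-out, the response to a flash is then almost surely an oscillating wave packet. It reaches layer $n$ at times of order $n$, its spectrum concentrates away from zero, and it changes sign at least $cn$ times. The response to a constant input overshoots its limit by a factor exponential in $n$. The sign changes do not require the stability condition. The results include tied networks, whose eigenvalues are all real, and in particular arbitrarily small tied Gaussian perturbations of identity connections.
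\end{abstract}

\section{Introduction}

Sensory cortex is a chain of areas, or layers, that communicate in both directions. Predictive coding \cite{RB} gives each direction a role: predictions go down and their errors go up. One of the few macroscopic signatures proposed for this scheme is rhythmic. For instance, Alamia and VanRullen \cite{AVR} showed that a predictive coding hierarchy with physiological delays produces oscillatory travelling waves similar to those recorded in EEG.

Faye, Fouilh\'e and VanRullen \cite{FFV} built a mathematical theory of such waves. They derived the stability, direction and speed of neural activity from an amplification factor. In continuous time and without delays, they found Gaussian profiles that do not oscillate, and rhythms appeared once delays were added. Their analysis requires the same symmetric, commuting matrices at every layer. They single out the repetition across layers as their most important restriction on connectivity, and they leave aside unrelated dense feedforward and feedback matrices. More recently, Alamia et al.\ \cite{ADFV} studied nonlinear fronts for identity connections. In machine learning, where each layer does have its own random matrix, work has focused on the conditioning of inference \cite{IAB}. We know of no description of the waves in such networks.

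Here we give such a description, at fixed width and large depth, for independent layers satisfying the hypotheses of Section~\ref{s:model}. The amplification factor is replaced by a Lyapunov exponent $L(z)$, and in a stable network $L(\mbi\omega)$ is the logarithmic gain per layer at frequency $\omega$. Under an explicit stability condition, Theorem~\ref{t:gain} gives
\[
\max_{\omega\in\R}L(\mbi\omega)>L(0).
\]
Theorem~\ref{t:wave} deduces that a flash travels up the hierarchy as an oscillating packet. Oscillatory travelling waves therefore need neither delays, nor complex eigenvalues, nor tuning to the onset of an instability. Their absence from the undelayed model of \cite{FFV} does not survive a small random perturbation of the weights.

The mechanism is interference. The neural assemblies of a layer relay signals at different speeds, and the next layer recombines them in another basis. A fast and a slow path can then cancel for constant signals without cancelling for periodic ones, as in $\frac{2}{z+2}-\frac1{z+1}=\frac{z}{(z+1)(z+2)}$. It is well known that particular networks can amplify and resonate in ways their eigenvalues do not reveal \cite{MM,TE}. What has to be proved is that these cancellations always prevail over the low-pass filtering performed by each layer.

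The proof borrows several ideas. Subharmonicity of Lyapunov exponents is classical \cite{CS}, and Deroin and Dujardin \cite{DD} related their Laplacian to zeros of holomorphic families of random products. We count real zeros with Crofton's formula, as in \cite{EK}. The quantity to be estimated obeys a critical recursion of Kesten type \cite{Ke}. For independent scalar multipliers, the linear growth of its mean is proved in \cite{DLNT}. Our multipliers are dependent matrices, and we give a direct argument.

\section{Model description}\label{s:model}

Let $d\geq2$, $\alpha,\lambda>0$ and $\beta\geq0$. The activity $\E_j(t)\in\R^d$ of layer $j=1,\dots,J$ obeys
\begin{equation}\label{model}
\E_j'=\beta\,(W_j^f\E_{j-1}-\E_j)+\alpha\,W_j^\tr(\E_{j-1}-W_j\E_j)+\lambda\,(W_{j+1}\E_{j+1}-\E_j).
\end{equation}
The three terms are the feedforward drive, the feedforward error correction and the feedback error correction. This is the continuous-time model of \cite{FFV}, with weights $w_j=(W_j,W_j^f)$ that now depend on $j$. The input is $\E_0(t)$ and the network starts at rest. We truncate the semi-infinite hierarchy by setting $\E_{J+1}=0$, and all estimates will be uniform in $J$. We write
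\[
A_j=\beta W_j^f+\alpha W_j^\tr,\qquad N_j=(\beta+\lambda)\Id+\alpha W_j^\tr W_j,\qquad \kappa=\lambda(\alpha+\beta),
\]
so that $\E_j'=A_j\E_{j-1}-N_j\E_j+\lambda W_{j+1}\E_{j+1}$. The tied pair $(W,W^\tr)$ is denoted by $[W]$.

The $w_j$ are independent and identically distributed. We consider two cases, each with its own threshold $x_*$.
\begin{itemize}
\item \emph{Tied case.} Here $w_j=[W_j]$, and $W_j$ has a density $\mu$ on $\R^{d\times d}$. The singular values of the matrices in its support lie between $\sigma_-\geq0$ and $\sigma_+\leq\infty$, and
\[
x_*:=\sup_{\sigma_-\leq\sigma\leq\sigma_+}\left(2\sigma\sqrt\kappa-\beta-\lambda-\alpha\sigma^2\right)\leq\frac{\beta(\lambda-\alpha)}{\alpha}.
\]
\item \emph{Untied case.} Here $\beta>0$, and $w_j$ has a compactly supported density $\mu$ on $(\R^{d\times d})^2$. With $\overline W$ and $\overline A$ the maxima of $\|W\|$ and $\|A\|$ on the support,
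\[
x_*:=2(\lambda\overline W\,\overline A)^{1/2}-\beta-\lambda.
\]
\end{itemize}
From Section~\ref{s:beyond} on, we assume one of these cases together with the following hypotheses.
\begin{itemize}
\item[(H1)] For every $k$, the function $(1+|w|)^k\mu(w)$ is bounded.
\item[(H2)] For some $r>0$, $\mu$ has a positive lower bound on a neighbourhood of $\{[rO]:O\in\mathrm O(d)\}$.
\end{itemize}
Hypothesis (H2) holds in particular if $\mu$ has a positive lower bound near $0$. We will see that all eigenvalues of \eqref{model} have real part at most $x_*$. We therefore call $x_*<0$ the \emph{stability condition}. It gives decay in time at every finite depth, but allows growth from one layer to the next.

\paragraph{Examples.} The following laws satisfy (H1) and (H2).
\begin{enumerate}
\item Tied weights equal to any fixed matrix plus independent Gaussian entries of any positive variance. The stability condition reads $\beta>0$ and $\alpha>\lambda$.
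\item Tied weights equal to a Haar orthogonal matrix plus independent entries uniform in $[-\varepsilon,\varepsilon]$. For the Rao--Ballard model $\beta=0$, the stability condition holds if $\alpha\neq\lambda$ and $\varepsilon$ is small.
\item Independent $W_j$ and $W_j^f$ with independent entries uniform in $[-\varepsilon,\varepsilon]$, and $\beta>0$. The stability condition holds if $\varepsilon$ or $\lambda$ is small.
\end{enumerate}

\section{The commuting case}\label{s:comm}

We first recall why oscillations are unexpected. Suppose that the matrices $W_j=W_j^f$ are symmetric and all commute. Along each common eigenvector, called an assembly in \cite{FFV}, equation \eqref{model} is a scalar chain. After changing the signs of some unknowns, its off-diagonal coefficients are nonnegative. The response $f$ of an assembly to a flash therefore keeps a constant sign at each layer, and
\[
\left|\int_0^\infty e^{-(x+\mbi\omega)t}f(t)\,\md t\right|\leq\left|\int_0^\infty e^{-xt}f(t)\,\md t\right|
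\]
whenever the right-hand side converges. The gain is thus largest at $\omega=0$, and the response to a constant input is monotone. The same holds for tied weights that are multiples of orthogonal matrices, after rotating each layer. These are the unperturbed networks of Example~1, with a symmetric mean, and of Example~2.

\section{Beyond the commuting case}\label{s:beyond}

\subsection{Transfer matrices}

A Fourier transform across layers is no longer available, so we take a Laplace transform in time, with variable $z$. Let $R_{i,k}(z)$ map $\widehat\E_{i-1}$ to $\widehat\E_k$ in the network made of layers $i,\dots,k$. We set $R_{k+1,k}=\Id$ and $R_n=R_{1,n}$. Let $g_j$, $h_j$ and $G_j$ be the $(j,j)$ blocks of the resolvents of the networks made of layers $1,\dots,j$, layers $j,\dots,J$ and layers $1,\dots,J$, respectively. Put $g_0=0$, $\Sigma_j=\lambda W_{j+1}h_{j+1}A_{j+1}$ and $\Sigma_J=0$. Eliminating the layers on either side of $j$ gives
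\begin{equation}\label{schur}
g_j^{-1}=z+N_j-\lambda A_jg_{j-1}W_j,\qquad h_j^{-1}=z+N_j-\Sigma_j,\qquad G_j^{-1}=g_j^{-1}-\Sigma_j,
\end{equation}
\begin{equation}\label{fact}
R_j=g_jA_jR_{j-1},\qquad \widehat\E_j=G_jA_jR_{j-1}\widehat\E_0,\qquad R_J=R_{j+1,J}\,G_jA_j\,R_{j-1}.
\end{equation}
We also set $K_j=z+\beta+\lambda-\Sigma_j$ and $k_j=\alpha-\kappa g_j$. In the tied case, $G_j^{-1}=K_j+W_j^\tr k_{j-1}W_j$. Below, $c$ and $C$ are positive constants, independent of the depth, whose values may change.

\begin{lem}\label{l:res}
Let $x_1>x_*$. For all networks with weights in the support of $\mu$, the resolvent exists on $\Re z\geq x_1$, and there
\[
\|g_j\|+\|h_j\|+\|G_j\|\leq\frac{C}{1+|z|},\qquad\|\Sigma_j\|\leq C.
\]
In the tied case and for real $z\geq x_1$, these matrices are symmetric and $G_j$ is positive definite. Moreover, in that case, either $K_j\geq c\Id$ for all networks and all $j$, or $k_j\geq c\Id$ for all networks and all $j$.
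\end{lem}

\begin{proof}
The substitution $\E_j=\varrho^ju_j$ preserves the diagonal blocks of resolvents. In the untied case take $\varrho^2=\overline A/(\lambda\overline W)$. The off-diagonal part of the generator then has norm at most $2(\lambda\overline W\,\overline A)^{1/2}$, while $|(z+N_j)u|\geq|z+\beta+\lambda|\,|u|$. The bounds follow.

In the tied case take $\varrho^2=(\alpha+\beta)/\lambda$. The generator becomes symmetric. On a unit vector, with $\sigma^2=\sum_j|W_ju_j|^2$, its quadratic form is
\[
2\sqrt\kappa\sum_j u_{j-1}\cdot W_ju_j-\beta-\lambda-\alpha\sigma^2\leq 2\sigma\sqrt\kappa-\beta-\lambda-\alpha\sigma^2\leq x_*.
\]
The resolvent thus has norm at most $|z-x_*|^{-1}$, and it is positive definite for real $z$. Only the bounds $\sigma_\pm$ were used here. The matrix $\Sigma_j$ does not depend on $W_j$. Taking $W_j=r\Id$, positivity of $h_j$ gives $0\leq\Sigma_j(x_1)\leq x_1+\beta+\lambda+\alpha r^2$. Since $|x_1-\xi|\leq|z-\xi|$ for $\xi\leq x_*$, the spectral theorem gives $\|\Sigma_j(z)\|\leq\|\Sigma_j(x_1)\|$.

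Now let $z$ be real. If $\sigma_-\leq\sqrt\kappa/\alpha$, replacing $\sigma_-$ by $0$ does not change $x_*$. We may then take $W_j=0$, and $K_j=h_j^{-1}\geq x_1-x_*$. If $\sigma_->\sqrt\kappa/\alpha$, we show by induction that $g_j\leq(\sigma_-\sqrt\kappa)^{-1}$, so that $k_j\geq\alpha-\sqrt\kappa/\sigma_->0$. Indeed, the bound at $j-1$ gives
\[
g_j^{-1}=z+\beta+\lambda+W_j^\tr k_{j-1}W_j\geq 2\sigma_-\sqrt\kappa-\alpha\sigma_-^2+\sigma_-^2(\alpha-\sqrt\kappa/\sigma_-)=\sigma_-\sqrt\kappa.\qedhere
\]
\end{proof}

\subsection{Study of the amplification exponent}

By \eqref{schur} and \eqref{fact},
\begin{equation}\label{Q}
\widehat\E_n=Q_nR_n\widehat\E_0,\qquad Q_n=\Id+G_n\Sigma_n,\qquad Q_n^{-1}=\Id-g_n\Sigma_n .
\end{equation}
On $\Re z\geq x_1$, Lemma~\ref{l:res} shows that $Q_n^{\pm1}$ are bounded and that
\begin{equation}\label{sub}
\|R_{n+m}\|\leq C\|R_{n+1,n+m}\|\,\|R_n\|,\qquad \|R_n(z)\|\leq\prod_{j=1}^n\frac{C\|A_j\|}{1+|z|}.
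\end{equation}
By Kingman's subadditive theorem, for each $z$ with $\Re z>x_*$ the deterministic limit
\[
L(z):=\lim_{n\to\infty}\frac1n\log\|R_n(z)\|
\]
exists almost surely. It is finite, because $\|R_n\|^d\geq\prod_j|\det A_j|\,\|g_j^{-1}\|^{-d}$ and $\log|\det A_j|$ is integrable by (H1). It is subharmonic, as the decreasing limit along $n=2^k$ of the subharmonic functions $(\Ex\log\|R_n\|+\log C)/n$. Also $L(\bar z)=L(z)$, and $L(z)\leq C-\log(1+|z|)$ on $\Re z\geq x_1$. For $x>x_*$ we can thus define
\[
\Gamma(x):=\max_{\omega\in\R}L(x+\mbi\omega),\qquad\Omega(x):=\{\omega\in\R: L(x+\mbi\omega)=\Gamma(x)\}.
\]
The set $\Omega(x)$ is nonempty, compact and symmetric. The function $\Gamma$ is convex by the three-lines theorem. Since it tends to $-\infty$ as $x\to\infty$, its one-sided derivatives are negative.

\begin{thm}\label{t:gain}
Let $d\geq2$ and assume (H1) and (H2), in the tied or the untied case. Then $\Gamma(x)>L(x)$ for every $x>x_*$, that is, $0\notin\Omega(x)$. In particular, if $x_*<0$, the gain $\omega\mapsto L(\mbi\omega)$ attains its maximum only at nonzero frequencies.
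\end{thm}

To prove this, we show that the direction of $R_n(x)S$, for a fixed input $S$, turns at a mean speed of order $n$ as the real variable $x$ varies. This produces real zeros with a positive density, which is incompatible with a maximum on the real axis.

\subsection{Rotation of the response}

In this subsection $z=x$ lies in a compact interval $I\subset(x_*,\infty)$, constants are uniform on $I$, and a dot denotes $\partial_x$. We write $\Pb_j$ and $\Ex_j$ for conditioning on $w_1,\dots,w_j$, and
\[
P_{j,n}:=g_nA_n\cdots g_{j+1}A_{j+1},\qquad s(b,v):=\frac{|b\wedge v|}{|b|^2}=\lim_{\varepsilon\downarrow0}\frac{\angle(b,b+\varepsilon v)}{\varepsilon}.
\]
The matrices $A_j$ are almost surely invertible, and $P_{j,n}=R_nR_j^{-1}$. The angular speed $s(b,v)$ is a seminorm in $v$. Applying an invertible matrix $P$ to both arguments changes it by a factor of at most $\cond P=\|P\|\|P^{-1}\|$. In the network of depth $n>j$, \eqref{fact} gives
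\begin{equation}\label{P}
P_{j,n}=R_{j+2,n}\,G_{j+1}A_{j+1}.
\end{equation}
By (H2), we can fix a compact neighbourhood $\U$ of $\{[rO]\}$ on which $\mu\geq c$ and $A$ is invertible. We take it invariant under the isometries $w\mapsto O\cdot w:=(OW,W^fO^\tr)$.

\subsubsection{Runs of identical layers}

Let $\G$ be the closure of the set of all functions $g_j(\cdot)$, $j\geq0$, obtained from weights in the support, for locally uniform convergence on $\Re z>x_*$. It is compact by Lemma~\ref{l:res} and Montel's theorem. For $w$ in the support, the map $\Phi_w:g\mapsto(z+N-\lambda AgW)^{-1}$ sends $\G$ into itself and is continuous in $(w,g)$. For $\sigma$ near $r$ we have $m_\sigma:=x+\beta+\lambda+\alpha\sigma^2>2\sigma\sqrt\kappa$, and we set
\begin{equation}\label{gamma}
\gamma_\sigma(x):=\frac{2}{m_\sigma+\sqrt{m_\sigma^2-4\kappa\sigma^2}},\qquad\text{so that}\qquad\frac{\dot\gamma_\sigma}{\gamma_\sigma}=-\frac1{\sqrt{m_\sigma^2-4\kappa\sigma^2}}.
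\end{equation}
The square root is the speed of an assembly of strength $\sigma$. At $\sigma=1$ and $x=0$ it equals $|\alpha+\beta-\lambda|$, in agreement with \cite{FFV}.

\begin{lem}\label{l:forget}
(a) For $\sigma$ near $r$, $\Phi_{[\sigma\Id]}^n(g)\to\gamma_\sigma\Id$ in $\G$, uniformly in $g\in\G$.

(b) There is $C_*$ such that every neighbourhood $\mathcal V$ of $\gamma_r\Id$ in $\G$ admits $T\geq1$ and $p>0$ with
\[
\Pb_j\big(g_{j+T}\in\mathcal V\ \text{ and }\ \cond P_{j,i}\leq C_*\text{ on }I\text{ for }j\leq i\leq j+T\big)\geq p\qquad\text{for all }j.
\]
\end{lem}

\begin{proof}
Write $\Phi=\Phi_{[\sigma\Id]}$. We have $\Phi(g)-\Phi(g')=\kappa\sigma^2\Phi(g)(g-g')\Phi(g')$, so $\Phi$ contracts the values at each large real $z$. There $\Phi^n(0)$ is scalar and converges to $\gamma_\sigma$, the smaller root of $\kappa\sigma^2\gamma^2-m_\sigma\gamma+1$. Vitali's theorem, applied to $\Phi^n(g^{(n)})$ for an arbitrary sequence $g^{(n)}\in\G$, proves (a).

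If all layers after $j$ equal $[r\Id]$, then by \eqref{P} the matrix $P_{j,i}$ is a scalar multiple of $G_{j+1}$. Its condition number is bounded independently of $i$ and of the earlier layers. Choose $T$ by (a). By uniform continuity, the event in (b) occurs whenever the next $T$ layers are close enough to $[r\Id]$.
\end{proof}

\subsubsection{Angles are preserved on average}

\begin{lem}\label{l:mean}
There are $c_0,C_0>0$ such that, for all $j\leq n$ and all vectors $b\neq0$ and $v$ determined by $w_1,\dots,w_j$,
\[
c_0\,s(b,v)\leq\Ex_j\,s(P_{j,n}b,P_{j,n}v)\leq C_0\,s(b,v).
\]
\end{lem}

\begin{proof}
We may assume that $j<n$ and that $b,v$ are orthonormal. Say that $a$ \emph{separates} $b$ and $b'$ if $(a\cdot b)(a\cdot b')<0$. A uniform unit vector $a_0$ does so with probability $\angle(b,b')/\pi$.

Freeze all layers except $w=w_{j+1}$. Write $g=g_j$ and $k=k_j$, and omit the index $j+1$ elsewhere, so that $G=(K+\alpha W^\tr W-\lambda AgW)^{-1}$ with $K$ and $g$ frozen. By \eqref{P}, $a_0$ separates $P_{j,n}b$ and $P_{j,n}b'$ exactly when
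\[
y(w):=A^\tr G^\tr a
\]
separates $b$ and $b'$, where $a$ is the unit vector along $R_{j+2,n}^\tr a_0$. We estimate the law of $y/|y|$ uniformly in $a$ and in the frozen layers.

\emph{Upper bound.} Let $\Pi$ denote any bound of the form $C(1+|w|)^C$. Thus $\|G^{\pm1}\|\leq\Pi$ and $|y|\leq\Pi$. We claim that at each point of the support, and for each fixed unit vector $\xi$ orthogonal to the value of $y$ at that point,
\begin{equation}\label{grad}
|\nabla_w(\xi\cdot y)|\geq|y|/\Pi .
\end{equation}
In the untied case, the gradient with respect to $W^f$ is
\[
\beta\,(G^\tr a)\big((\Id+\lambda gWGA)\xi\big)^\tr .
\]
The matrix $\Id+\lambda gWGA$ has the bounded inverse $\Id-\lambda gWhA$, which proves \eqref{grad}.

In the tied case we drop the factor $\alpha+\beta$, so that $y=WGa$ with $G=(K+W^\tr kW)^{-1}$. Set $u=GW^\tr\xi$, and note that $u\cdot a=\xi\cdot y=0$. The gradient is
\[
D=(\xi-kWu)(Ga)^\tr-(ky)u^\tr ,
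\]
and therefore
\[
Da=(a\cdot Ga)(\xi-kWu),\qquad DG^{-1}u=-(u\cdot G^{-1}u)\,ky .
\]
If $K\geq c\Id$, then $\xi=(\Id+kWK^{-1}W^\tr)(\xi-kWu)$. Hence $|\xi-kWu|\geq1/\Pi$, and the first identity gives \eqref{grad}. Otherwise $k\geq c\Id$ by Lemma~\ref{l:res}. If $|\xi-kWu|\geq1/2$ we conclude as before. If not, then $|u|\geq1/\Pi$, and the second identity gives \eqref{grad}.

Let $\phi=b\cdot y/|y|$. Then $\md\phi=(b-\phi y/|y|)\cdot\md y/|y|$, so \eqref{grad} yields $|\nabla\phi|\geq1/\Pi$ on the support wherever $|\phi|\leq1/2$. On a line parallel to a coordinate axis, $\phi^2$ is a rational function of bounded degree. It is either constant or takes each value at most $C$ times. Changing variables along such lines shows that, in a unit cube, the set where $|\phi|\leq\varepsilon$ and a given partial derivative has modulus at least $1/\Pi$ has measure at most $C\Pi\varepsilon$. Summing over coordinates and cubes with (H1), we obtain $\Pb(|\phi|\leq\varepsilon)\leq C\varepsilon$.

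If $y$ separates $b$ and $b+\varepsilon v$, then $|\phi|\leq\varepsilon$. Hence $\Ex_j\angle(P_{j,n}b,P_{j,n}(b+\varepsilon v))\leq C\varepsilon$, and Fatou's lemma gives the upper bound.

\emph{Lower bound.} By Lemma~\ref{l:forget}(b), it suffices to treat the case $\|g-\gamma_r\Id\|\leq\eta$ for a small fixed $\eta$. (If fewer than $T+1$ layers remain, the bound on $\cond P_{j,n}$ in that lemma already gives the result.) For $w\in\U$,
\[
y(O\cdot w)=O\,A^\tr\big[(K+\alpha W^\tr W-\lambda A\,O^\tr gO\,W)^{-1}\big]^\tr a .
\]
The inverse is bounded by Lemma~\ref{l:res}, and $O\mapsto O^\tr gO$ is within $C\eta$ of a constant in $C^1$. So $O\mapsto y(O\cdot w)/|y(O\cdot w)|$ is within $C\eta$, in $C^1$, of a map $O\mapsto Oy_0$ with $|y_0|=1$. The latter maps are submersions onto the sphere, all equal up to a translation of $\mathrm O(d)$. For small $\eta$, the inverse function theorem shows that the image of Haar measure is at least $c$ times the uniform measure.

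We integrate over $w\in\U$, using the invariance of $\U$ and $\mu\geq c$. With the other layers still frozen, this gives
\[
\int_\U\angle\big(P_{j,n}b,P_{j,n}(b+\varepsilon v)\big)\,\mu(w)\,\md w\geq c\,\angle(b,b+\varepsilon v).
\]
For these frozen layers, $\cond P_{j,n}$ is bounded on $\U$. We may thus divide by $\varepsilon$ and use dominated convergence. Averaging over the later layers completes the proof.
\end{proof}

\subsubsection{Assemblies with different speeds create rotation}

Fix a unit input $S$. Set $b_j=R_j(x)S$ and $s_j=s(b_j,\dot b_j)$. All constants will be uniform in $S$.

\begin{lem}\label{l:control}
Let $x_0>x_*$ and $I=[x_0,x_0+\delta_0]$ with $\delta_0>0$ small enough. For every $\Lambda>0$ there are $T\geq1$ and $p>0$ such that, for all $j$ and all $x\in I$,
\[
\text{(i)}\quad\Pb_j\big(s(P_{j,j+T}b_j,P_{j,j+T}\dot b_j)\geq\Lambda s_j\big)\geq p,\qquad\text{(ii)}\quad\Pb_j(s_{j+T}\geq\Lambda)\geq p .
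\]
\end{lem}

\begin{proof}
By \eqref{gamma}, $\sigma\gamma_\sigma$ and $\dot\gamma_\sigma/\gamma_\sigma$ are nonconstant analytic functions of $\sigma$. Choose $\sigma_1,\sigma_2$ near $r$, and then $\delta_0$, so that on $I$
\[
\sigma_1\gamma_{\sigma_1}<\sigma_2\gamma_{\sigma_2},\qquad\dot\gamma_{\sigma_1}/\gamma_{\sigma_1}\neq\dot\gamma_{\sigma_2}/\gamma_{\sigma_2}.
\]
Let $M=\mathrm{diag}(\sigma_1,\sigma_2,\dots,\sigma_2)$. All pairs $[OM]$ lie in the interior of $\U$.

Suppose first that $g_j=\gamma_r\Id$ in $\G$, and that the next $m$ layers are $[OM],[M],\dots,[M]$. Then
\[
P:=P_{j,j+m}=\mathrm{diag}(\ell_1,\ell_2,\dots,\ell_2)\,O^\tr ,
\]
where $\ell_i$ is a product of $m$ positive factors which converge to $(\alpha+\beta)\sigma_i\gamma_{\sigma_i}$, together with their derivatives, by Lemma~\ref{l:forget}(a). With $\chi=\ell_2/\ell_1$, both $\chi$ and $|\dot\chi/\chi|$ tend to infinity with $m$, uniformly on $I$. Fix $m$ so that $\chi\geq2C_*\Lambda$ and $|\dot\chi/\chi|\geq4\Lambda$.

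Let $|b|=1$ and $v\perp b$. For any angle $\theta$ and either sign, we can choose $O$ with
\[
O^\tr b=(\cos\theta,\sin\theta,0,\dots),\qquad O^\tr v=\pm|v|(-\sin\theta,\cos\theta,0,\dots).
\]
The choice $\theta=0$ gives $s(Pb,Pv)=\chi|v|\geq2C_*\Lambda|v|$. In general the angle of $Pb$ is $\arctan(\chi\tan\theta)$, and differentiation gives
\[
s(Pb,Pv+\dot Pb)=\frac{\big|\pm\chi|v|+\dot\chi\sin\theta\cos\theta\big|}{\cos^2\theta+\chi^2\sin^2\theta}.
\]
For $\tan\theta=1/\chi$ and the appropriate sign, this is at least $|\dot\chi|/(2\chi)\geq2\Lambda$.

These two bounds persist, with the loss of a factor $2$, when $g_j$ lies in a small neighbourhood $\mathcal V$ of $\gamma_r\Id$ and the $m$ layers lie within a small fixed distance of the chosen ones. For the first bound this follows from uniform continuity, after normalizing $|v|=1$. For the second it follows in the same way for bounded $|v|$. For large $|v|$ it holds for any $m$ layers in $\U$, because $P^{\pm1}$ and $\dot P$ are bounded.

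Finally, we precede these $m$ layers by the layers of Lemma~\ref{l:forget}(b). They bring $g$ into $\mathcal V$ and cost at most the factor $C_*$ in (i).
\end{proof}

\begin{prop}\label{p:rot}
With $I$ as in Lemma~\ref{l:control}, $\Ex\,s_n\geq cn$ for all $x\in I$ and all large $n$.
\end{prop}

\begin{proof}
Differentiating $b_j=g_jA_jb_{j-1}$ gives
\[
\dot b_j=g_jA_j\dot b_{j-1}+B_jb_j,\qquad B_j=\dot g_jg_j^{-1}=-g_j(\Id-\lambda A_j\dot g_{j-1}W_j).
\]
By Lemma~\ref{l:res} and Cauchy's estimate, $\|B_j\|\leq C(1+|w_j|^2)$. Each layer thus adds some rotation, and we must show that these contributions do not cancel. Fix $n$ and set
\[
Z_j=s(b_n,P_{j,n}\dot b_j),\qquad X_j=\Ex_jZ_j .
\]
Then $Z_0=0$, $X_n=s_n$ and $|Z_j-Z_{j-1}|\leq s(b_n,P_{j,n}B_jb_j)$. Lemma~\ref{l:mean} gives
\[
c_0s_j\leq X_j\leq C_0s_j,\qquad\Ex_{j-1}|Z_j-Z_{j-1}|\leq C_1 .
\]
Take $T$ and $p$ from Lemma~\ref{l:control}(i) with $\Lambda=4C_0/c_0$. For $j+T\leq n$, let $Y=\Ex_{j+T}Z_j$. Lemma~\ref{l:mean} at layer $j+T$ gives $Y\geq c_0\,s(P_{j,j+T}b_j,P_{j,j+T}\dot b_j)$. Hence
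\[
\Ex_jY=X_j,\qquad\Pb_j(Y\geq4X_j)\geq p,\qquad\Ex_j|X_{j+T}-Y|\leq C_1T .
\]

Put $H=(C_1T+1)/p$ and $\psi(t)=(\sqrt t-\sqrt H)_+^2$. This function is convex and $1$-Lipschitz, and $0\leq\psi(t)\leq t$. The quantity $\psi(Y)-\psi(X_j)-\psi'(X_j)(Y-X_j)$ is always nonnegative. When $X_j\geq H$ and $Y\geq4X_j$, it equals
\[
\sqrt{H/X_j}\,\big(\sqrt Y-\sqrt{X_j}\big)^2\geq H .
\]
On $\{X_j\geq H\}$ we deduce that $\Ex_j\psi(X_{j+T})\geq\psi(X_j)+pH-C_1T=\psi(X_j)+1$. On the complement, $\psi(X_j)=0$. Therefore
\[
\Ex\,\psi(X_{j+T})\geq\Ex\,\psi(X_j)+\Pb(X_j\geq H).
\]
Lemma~\ref{l:control}(ii) with $\Lambda=H/c_0$ provides $T'$ and $p'>0$, independent of $n$, such that $\Pb(X_j\geq H)\geq p'$ for $j\geq T'$. Summing over $j=n-T,n-2T,\dots$ gives $\Ex\,s_n\geq\Ex\,\psi(X_n)\geq p'\lfloor(n-T')/T\rfloor$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gain}}

Fix $x_0>x_*$ and $I=[x_0,x_0+\delta_0]$ as above. Let $a$ and $S$ be independent uniform unit vectors, independent of the weights. For every nonzero complex matrix $B$,
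\begin{equation}\label{small}
\Pb\big(|a\cdot BS|\leq\varepsilon\|B\|\big)\leq C\sqrt\varepsilon .
\end{equation}
Indeed, by taking a real or imaginary part we may assume that $B$ is real. Then each of $|BS|/\|B\|$ and $|a\cdot BS|/|BS|$ is below $\sqrt\varepsilon$ with probability at most $C\sqrt\varepsilon$. It follows that $u_n(z):=n^{-1}\Ex\log|a\cdot R_n(z)S|$ is within $C/n$ of $n^{-1}\Ex\log\|R_n(z)\|$. So $u_n\to L$ in $L^1_{\rm loc}$ along $n=2^k$.

The measure $\Delta u_n/2\pi$ is $1/n$ times the mean counting measure of the zeros of $a\cdot R_nS$. By Crofton's formula \cite{EK}, the mean number of zeros in a real interval $I'\subset I$ is $\pi^{-1}\int_{I'}\Ex\,s_n\,\md x$. Proposition~\ref{p:rot} therefore gives, in the limit,
\begin{equation}\label{riesz}
\frac1{2\pi}\Delta L\geq c\,\md x\big|_I ,
\end{equation}
where the right-hand side is a multiple of the length measure on $I$.

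Suppose that $\Gamma(x_0)=L(x_0)$, and let $u(z)=L(x_0+z)-L(x_0)$. Then $u(z)\leq\Gamma(x_0+\Re z)-\Gamma(x_0)$. Since $\Gamma$ is convex and decreasing, $u\leq C|z|$ near $0$ and $u\leq0$ on $\Re z>0$. By the Riesz decomposition \cite{Ra}, a nonpositive subharmonic function is at most minus the Green potential of its Riesz measure. With \eqref{riesz}, this reads
\[
u(z)\leq-c\int_0^{\delta_0}\log\left|\frac{z+t}{z-t}\right|\md t,\qquad\Re z>0 .
\]
If $|z|=\rho\leq t$ and $|\arg z|\leq\pi/4$, then
\[
\left|\frac{z+t}{z-t}\right|^2=1+\frac{4t\Re z}{|z-t|^2}\geq1+\frac{\rho}{2t}.
\]
So $u\leq-c\rho\log(\delta_0/\rho)$ on a quarter of the circle $|z|=\rho$, and $u\leq C\rho$ on the rest. For small $\rho$ the mean of $u$ over this circle is negative. This contradicts the sub-mean inequality, since $u(0)=0$.\qed

\section{Oscillatory travelling waves}

We now return to the time domain. Fix any depths $J_n\geq n$. In the network of depth $J_n$ we present the flash $\E_0(t)=\boldsymbol\delta(t)S$, which amounts to $\E_1(0)=A_1S$. We record layer $n$ along a direction $a$:
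\[
f_n(t):=a\cdot\E_n(t),\qquad F_n(z):=\int_0^\infty e^{-zt}f_n(t)\,\md t .
\]
For $x>x_*$, set $\varphi_n(t)=e^{-xt}f_n(t)$ for $t\geq0$, and $\varphi_n=0$ for $t<0$. Its Fourier transform is $F_n(x+\mbi\omega)$. Under the stability condition one takes $x=0$, and $\varphi_n$ is the response itself. We also set $\tau_-=-\Gamma'(x^+)$ and $\tau_+=-\Gamma'(x^-)$, so that $0<\tau_-\leq\tau_+<\infty$.

\begin{thm}\label{t:wave}
Under the assumptions of Theorem~\ref{t:gain}, fix $x>x_*$ and $0<\varepsilon<\tau_-$. Let $\T_n=[(\tau_--\varepsilon)n,(\tau_++\varepsilon)n]$. There is a deterministic $c>0$ such that the following hold almost surely, for almost every pair of unit vectors $(a,S)$.
\begin{itemize}
\item[(i)] \emph{Amplitude.} $n^{-1}\log\|\varphi_n\|_{L^2}\to\Gamma(x)$.
\item[(ii)] \emph{Speed.} For large $n$, at most a fraction $e^{-cn}$ of $\|\varphi_n\|_{L^2}^2$ comes from times outside $\T_n$.
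\item[(iii)] \emph{Frequency.} For large $n$, at most a fraction $e^{-cn}$ of $\int|F_n(x+\mbi\omega)|^2\md\omega$ comes from frequencies at distance at least $\varepsilon$ from the compact set $\Omega(x)\subset\R\setminus\{0\}$.
\item[(iv)] \emph{Oscillation.} For large $n$, $f_n$ changes sign at least $cn$ times in $\T_n$.
\item[(v)] \emph{Overshoot.} If $x_*<0$ and $x=0$, the response $U_n(t)=\int_0^tf_n$ to the constant input $S$ satisfies
\[
\frac1n\log\frac{\sup_t|U_n(t)|}{|U_n(\infty)|}\longrightarrow\Gamma(0)-L(0)>0 .
\]
\end{itemize}
\end{thm}

The proof uses three classical facts.
\begin{itemize}
\item \emph{Hartogs' lemma} \cite[Theorem 4.1.9]{Ho}. If subharmonic functions $v_n$ on a domain are locally uniformly bounded above and converge almost everywhere to a subharmonic $v\not\equiv-\infty$, then $\limsup_n\sup_Zv_n\leq\sup_Zv$ for every compact set $Z$.
\item \emph{P\'olya's inequality} \cite[Chapter 5]{Ra}. If $q$ is a monic polynomial of degree $N\geq1$, the set $\{t\in\R:|q(t)|\leq\eta\}$ has measure at most $4\eta^{1/N}$.
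\item \emph{Nazarov's inequality} \cite{Na}. For an absolute constant $C$, all $\varphi\in L^2(\R)$ and all sets $V,V'$ of finite measure,
\[
\|\varphi\|_{L^2}^2\leq Ce^{C|V||V'|}\Big(\int_{\R\setminus V}|\varphi|^2+\int_{\R\setminus V'}|\widehat\varphi|^2\Big).
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t:wave}]
By Fubini's theorem we may take $a$ and $S$ uniform and independent. We write $\Gamma=\Gamma(x)$ and fix $\omega_*\in\Omega(x)$.

\emph{Bounds on $F_n$.} By \eqref{Q}, $F_n=a\cdot Q_nR_nS$ with $Q_n^{\pm1}$ bounded. Applying \eqref{small} with $n^{-4}$ in place of $\varepsilon$, the Borel--Cantelli lemma gives
\begin{equation}\label{point}
n^{-1}\log|F_n(z)|\to L(z)\quad\text{almost surely, for each fixed }z .
\end{equation}
By \eqref{sub} and the law of large numbers, $|F_n(z)|\leq(C/(1+|z|))^n$ on $\Re z\geq x_1$ for large $n$, and the same holds for $\|R_n\|$. Almost surely, $n^{-1}\log\|R_n\|\to L$ almost everywhere. Hartogs' lemma and the decay at infinity then give
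\begin{equation}\label{unif}
\sup_Z|F_n|\leq\exp\big(n\sup_ZL+o(n)\big)
\end{equation}
for every closed set $Z$ contained in some half-plane $\Re z\geq x_1>x_*$. When $Z$ lies on a vertical line, the same bound holds for the $L^1(Z)$ and $L^2(Z)$ norms. Laplace inversion yields, for each $x'>x_*$ and uniformly in $t\geq0$,
\begin{equation}\label{time}
|\varphi_n(t)|\leq\exp\big((x'-x)t+n\Gamma(x')+o(n)\big).
\end{equation}
Take $x'$ slightly larger than $x$ for times before $\T_n$, and slightly smaller for times after $\T_n$. By the definition of $\tau_\pm$, there is a deterministic $\delta>0$ such that, for large $n$,
\begin{equation}\label{out}
|\varphi_n(t)|\leq e^{n\Gamma-\delta(n+t)},\qquad t\geq0,\quad t\notin\T_n .
\end{equation}

\emph{Proof of (i), (ii) and (iii).} Plancherel's identity gives the upper bound in (i). The lower bound follows from \eqref{point} and
\[
|F_n(x+\mbi\omega_*)|\leq|\T_n|^{1/2}\|\varphi_n\|_{L^2}+\delta^{-1}e^{n(\Gamma-\delta)} .
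\]
Then (ii) follows from \eqref{out}. Since $L$ is upper semicontinuous and tends to $-\infty$ at infinity, its supremum over the frequencies in (iii) is smaller than $\Gamma$. The $L^2$ form of \eqref{unif} gives (iii).

\emph{Proof of (iv).} By Theorem~\ref{t:gain} and upper semicontinuity, after decreasing $\delta$ there is $0<\rho<x-x_*$ such that $L\leq\Gamma-2\delta$ on $|z-x|\leq\rho$. Thus $|F_n|\leq e^{n(\Gamma-\delta)}$ on this disc for large $n$.

Let $0<c\leq\min(\rho,\delta/2)$. Suppose that, for infinitely many $n$, the analytic function $f_n$ has only $N\leq cn$ sign changes $t_1,\dots,t_N$ in $\T_n$. With $\tau=\tau_++\varepsilon+1$, put
\[
q(t)=\prod_{i=1}^N\frac{t-t_i}{\tau n}.
\]
Then $q\varphi_n$ has constant sign on $\T_n$. For $m\leq N$, Cauchy's estimate gives $|F_n^{(m)}(x)|\leq(N/\rho)^me^{n(\Gamma-\delta)}$. Hence
\[
\Big|\int_0^\infty q\varphi_n\Big|=|q(-\partial_z)F_n(x)|\leq e^{n(\Gamma-\delta)}\prod_{i=1}^N\frac{t_i+N/\rho}{\tau n}\leq e^{n(\Gamma-\delta)}.
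\]
For $t\geq0$ we have $|q(t)|\leq\max\big(1,t/(\tau n)\big)^N\leq e^{ct}$. So \eqref{out} controls the integral outside $\T_n$, and we obtain $\int_0^\infty|q\varphi_n|\leq Ce^{n(\Gamma-\delta)}$.

By P\'olya's inequality, the set $V=\{|q|<e^{-\delta n/2}\}$ has measure at most $4\tau ne^{-\delta/(2c)}$. It is empty if $N=0$. Off $V$, the $L^1$ norm of $\varphi_n$ is at most $Ce^{n(\Gamma-\delta/2)}$. With \eqref{time} at $x'=x$, this gives
\[
\int_{\R\setminus V}|\varphi_n|^2\leq e^{n(2\Gamma-\delta/2)+o(n)} .
\]
By the decay of $F_n$ at infinity, there is a bounded interval $V'$, independent of $n$ and $c$, such that $\int_{\R\setminus V'}|\widehat\varphi_n|^2\leq e^{n(2\Gamma-\delta)}$ for large $n$. Nazarov's inequality and (i) now imply
\[
2\Gamma\leq4C\tau|V'|e^{-\delta/(2c)}+2\Gamma-\delta/2 ,
\]
which is false when $c$ is small.

\emph{Proof of (v).} We have $U_n(\infty)=F_n(0)$, whose modulus is $e^{nL(0)+o(n)}$ by \eqref{point}. By \eqref{time} and \eqref{out}, $\sup|U_n|\leq\|f_n\|_{L^1}\leq e^{n\Gamma+o(n)}$. Conversely, integration by parts on $[0,\tau n]$ gives
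\[
|F_n(\mbi\omega_*)|\leq(1+|\omega_*|\tau n)\sup|U_n|+\delta^{-1}e^{n(\Gamma-\delta)},
\]
and \eqref{point} concludes the proof.
\end{proof}

\paragraph{Wave speed.} The packet has the single speed $-1/\Gamma'(x)$ wherever $\Gamma$ is differentiable, which is the case for all but countably many $x$. In the tied case, \eqref{schur} shows that $L(z)-\log(\alpha+\beta)$ depends on $z$ and the hyper-parameters only through $\alpha$, $\kappa$ and $z+\beta+\lambda$. The map $(\alpha,\beta,\lambda)\mapsto(\alpha,\kappa,\beta+\lambda)$ is a local diffeomorphism outside the plane $\lambda=\alpha+\beta$. For a fixed tied law, the response at $x=0$ therefore has a single speed for Lebesgue-almost all hyper-parameters satisfying the stability condition.

\paragraph{Number of oscillations.} Since some $x>x_*$ can always be chosen, (iv) applies whether or not the network is stable. In the tied case, $f_n$ is a combination of at most $dJ_n$ real exponentials, so it has fewer than $dJ_n$ zeros. The order $n$ is then exact whenever $J_n=O(n)$.

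\section{Discussion}

\subsection{Contributions}

For independent layers satisfying (H1) and (H2), the exponent $L$ governs the amplitude, the arrival time and the frequency content of the wave in the linear model. It does so for dense, non-symmetric and non-commuting matrices, tied or not. Under the stability condition, the three properties of Section~\ref{s:comm} all fail: the response changes sign, the preferred frequency is nonzero, and constant inputs produce an overshoot.

\subsection{Biological interpretations}

When a stable network is driven by white noise along $S$, the power spectrum of its read-out is proportional to $|F_n(\mbi\omega)|^2$. By Theorem~\ref{t:wave}, deep layers concentrate this power away from zero frequency. Within this class of models, a spectral peak or an oscillating impulse response that travels up the hierarchy is therefore not in itself evidence of delays or of a nearby oscillatory instability. The mechanism can be told apart from that of \cite{AVR,FFV}. It does not operate in a single scalar channel, and the number of cycles grows with the depth of the recorded layer.

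\subsection{Limitations and future extensions}

The results are asymptotic in depth at fixed width, and the constants are not explicit. The gap $\Gamma(0)-L(0)$ and the selected frequencies may be very small for wide layers or weak perturbations. We do not claim that the effect is visible at cortical depths or that it falls in a particular frequency band. We have not shown that $\Omega(0)$ consists of a single pair $\pm\omega_*$.

When $x_*\geq0$, as for Gaussian weights with $\beta=0$, Theorem~\ref{t:wave} describes only the exponentially weighted response. The sign changes may then occur where the unweighted response is far below its peak. Trained weights, which are correlated across layers, and nonlinear activations are not covered.

\subsection{Conclusion}

In linear predictive coding hierarchies, transmission delays are one source of oscillatory travelling waves. Under the hypotheses above, the variation of the weights from one layer to the next is another.

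\end{document}
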